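# A Convexity Proof of Berry's Minimax Theorem for a Bounded Normal Mean Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the mean of a $p$-variate normal distribution with identity covariance matrix lies in a ball of radius $m$ and is to be estimated under quadratic loss. Berry showed that, up to a critical radius $m_0$, the uniform prior on the boundary sphere is least favorable and its Bayes estimator is minimax. A short, self-contained proof is given for every $p\ge 1$ and the whole range $0<m\le m_0$. It rests on the convexity of the risk of this estimator in the squared length of the mean. No sign change theorem, Bessel function identity, or integration in spherical coordinates is needed.

*Key words and phrases:* bounded normal mean, minimax, least favorable prior, convexity.

## 1. Introduction

The subject of this paper is the estimation, under quadratic loss, of the mean $\theta$ of $X\sim N_p(\theta,I)$ when it is known that $\|\theta\|\le m$. Let $\pi$ be the uniform prior on the sphere $\|\theta\|=m$ and let $\delta_\pi$ be its Bayes estimator. If the risk of $\delta_\pi$ over the ball is largest on this sphere, then $\delta_\pi$ is minimax and $\pi$ is least favorable. The difficulty lies in locating the maximum of the risk.

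Casella and Strawderman [1] did this for $p=1$, and Berry [2] for general $p$. Berry's Theorem 3.1 gives minimaxity for all $m\le m_0$, where $m_0$ is the radius at which the risks at the center and on the boundary agree. His proof differentiates the risk, evaluates the derivative by means of spherical coordinates and Bessel functions, and appeals twice to the sign change theorem of Karlin [3]. DasGupta [4] treats more general models, for sufficiently small parameter sets. Marchand and Perron [5] study the size of $m_0$ and show that $m_0\ge\sqrt p$. Dytso, Al, Poor, and Shamai [6] apply the sign change method to the parallel problem of channel capacity. A survey is given by Marchand and Strawderman [7].

In Section 3 Berry's theorem is deduced from the fact that the risk of $\delta_\pi$ is convex in $\|\theta\|^2$ for every $m$. The risk is a linear function of $\|\theta\|^2$ minus $E\|X+\delta_\pi(X)\|^2$. The last integrand is concave in $\|X\|^2$, and noncentral chi-square expectations preserve concavity. The only distributional tools are normal integration by parts and the Poisson mixture form of the noncentral chi-square distribution.

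Several ingredients are known, and are derived here to keep the proof complete. The risk formula (2.4) is Berry's and comes from the identity of Stein [8]. Convexity can be read off from Berry's equation (3.4), although he does not state or use it. The concavity of the function $A$ below is classical (see Watson [9]), and the Riccati equation is a standard tool for such questions (see Segura [10]). The equation for $m_0$ in Lemma 3.2 is also known; see [5] and [6, Proposition 3 and Section VII]. The contribution of this paper is the direct route from the risk formula to convexity, and from there to the theorem.

## 2. Preliminaries

Fix $p\ge1$ and $m>0$. Write $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$, and let $r$ denote the length of the observation. Let $U$ be uniform on the unit sphere of $\mathbb R^p$ (so $U=\pm1$ when $p=1$), and put

$$F(z)=Ee^{zU_1},\qquad A(z)=F'(z)/F(z).$$

These functions are smooth on $\mathbb R$. When the distribution of $U_1$ is reweighted by $e^{zU_1}/F(z)$, its mean is $A(z)$ and its variance is $A'(z)$. Hence

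$$A(0)=0,\qquad |A|\le 1,\qquad A'>0.$$

By rotational symmetry, $f(x)=Ee^{m\,x\cdot U}$ equals $F(mr)$. The posterior distribution is proportional to $e^{x\cdot\theta}\pi(d\theta)$, and its mean is

$$\delta_\pi(x)=\frac{\nabla f(x)}{f(x)}=mA(mr)\,\frac xr. \tag{2.1}$$

Since $\|U\|=1$, the Laplacian of $f$ is $m^2f$. Therefore

$$\operatorname{div}\delta_\pi=m^2-\|\delta_\pi\|^2. \tag{2.2}$$

Substituting (2.1) in (2.2), with $m=1$, gives the Riccati equation

$$zA'(z)+(p-1)A(z)+zA^2(z)=z,\qquad z>0. \tag{2.3}$$

The estimator $\delta_\pi$ is bounded, and so are its partial derivatives, which are posterior covariances. Integration by parts (Stein's identity) and (2.2) give

$$E\{(X-\theta)\cdot\delta_\pi\}=E\operatorname{div}\delta_\pi=m^2-E\|\delta_\pi\|^2.$$

Use this to eliminate $\theta\cdot E\delta_\pi$ from $R(\theta,\delta_\pi)=\|\theta\|^2-2\theta\cdot E\delta_\pi+E\|\delta_\pi\|^2$. The result is

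$$R(\theta,\delta_\pi)=2m^2+\|\theta\|^2-E\{2X\cdot\delta_\pi+\|\delta_\pi\|^2\}.$$

Set $\lambda=\|\theta\|^2$ and complete the square, using $E\|X\|^2=p+\lambda$. Then $R(\theta,\delta_\pi)=\rho(\lambda)$, where

$$\rho(\lambda)=2m^2+p+2\lambda-E_\lambda\{[r+mA(mr)]^2\}. \tag{2.4}$$

Under $E_\lambda$ the variable $r^2$ is noncentral chi-square. That is, it is distributed as $\chi^2_{p+2N}$, with $N$ Poisson of mean $\lambda/2$.

Such expectations preserve monotonicity and concavity. Let $g$ be continuous on $[0,\infty)$ with at most linear growth, and put $c_k=Eg(\chi^2_{p+2k})=O(k+1)$. The series

$$G(\lambda)=E_\lambda g(r^2)=\sum_{k\ge0}e^{-\lambda/2}\frac{(\lambda/2)^k}{k!}\,c_k$$

may be differentiated term by term, giving

$$G'(\lambda)=\tfrac12E(c_{N+1}-c_N),\qquad G''(\lambda)=\tfrac14E(c_{N+2}-2c_{N+1}+c_N). \tag{2.5}$$

With independent $S\sim\chi^2_{p+2k}$ and $V,W\sim\chi^2_2$,

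$$c_{k+1}-c_k=E\{g(S+W)-g(S)\},\qquad c_{k+2}-c_{k+1}=E\{g(S+V+W)-g(S+V)\}.$$

The first expression is nonnegative when $g$ is increasing, and it exceeds the second when $g$ is strictly concave. Thus

$$g\text{ increasing}\ \Longrightarrow\ G'\ge0,\qquad\quad g\text{ strictly concave}\ \Longrightarrow\ G''<0. \tag{2.6}$$

## 3. Main Results

The first lemma reduces the problem to a comparison of the center with the boundary, and the second makes that comparison.

**Lemma 3.1.** *For every $m>0$, $\rho''>0$ on $[0,\infty)$. Consequently,*

$$\max_{\|\theta\|\le m}R(\theta,\delta_\pi)=\max\{\rho(0),\rho(m^2)\}.$$

*Proof.* Differentiating (2.3) twice gives

$$zA'''+(p+1+2zA)A''=-4AA'-2z(A')^2.$$

Multiply by $z^pF^2$ and use $F'=AF$ to obtain

$$\bigl(z^{p+1}F^2A''\bigr)'=-z^pF^2\,[4AA'+2z(A')^2]<0,\qquad z>0.$$

Since $z^{p+1}F^2A''$ vanishes at $z=0$, it follows that $A''(z)<0$ for $z>0$. Hence $A'(z)$ is positive and strictly decreasing on $(0,\infty)$. So is $A(z)/z$, which is the average of $A'$ over $[0,z]$.

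Define $h$ by $h(r^2)=[r+mA(mr)]^2$. For $r>0$,

$$h'(r^2)=\Bigl[1+\frac{mA(mr)}{r}\Bigr]\bigl[1+m^2A'(mr)\bigr],$$

a product of two positive, strictly decreasing functions. Thus $h$ is strictly concave, and $0\le h(r^2)\le(r+m)^2$. By (2.4) and (2.6), $\rho''>0$. The maximum of $\rho$ on $[0,m^2]$ is therefore at an endpoint. $\square$

**Lemma 3.2.** *The equation*

$$B(m):=E_0A^2(mr)+E_{m^2}A^2(mr)=1$$

*has exactly one positive root $m_0$. The difference $\rho(m^2)-\rho(0)$ is positive for $0<m<m_0$, zero for $m=m_0$, and negative for $m>m_0$.*

*Proof.* By (2.1), $\rho(0)=m^2E_0A^2(mr)$. The boundary risk $\rho(m^2)$ is the Bayes risk under $\pi$. Since $\delta_\pi$ is the posterior mean, this equals $E\|\theta\|^2-E\|\delta_\pi\|^2$ under the joint distribution of $(\theta,X)$, which is $m^2-m^2E_{m^2}A^2(mr)$. Hence

$$\rho(m^2)-\rho(0)=m^2[1-B(m)].$$

If $m<n$, then (2.6) and the strict increase of $A^2$ on $[0,\infty)$ give

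$$E_{m^2}A^2(mr)\le E_{n^2}A^2(mr)<E_{n^2}A^2(nr).$$

The first term of $B$ also increases, so $B$ is strictly increasing.

As $z\to\infty$, $A(z)$ increases to a limit $a\in(0,1]$, and (2.3) gives $A'(z)\to1-a^2$. Since $A$ is bounded, $a=1$. With $Z\sim N_p(0,I)$ and a unit vector $e$,

$$B(m)=E\{A^2(m\|Z\|)+A^2(m\|Z+me\|)\}.$$

By bounded convergence, $B$ is continuous and has limits $0$ at $0$ and $2$ at $\infty$. It therefore crosses the level $1$ exactly once. $\square$

The second assertion of the lemma identifies $m_0$ with the critical radius of [2].

**Theorem 3.1** (Berry). *Let $X\sim N_p(\theta,I)$, where $p\ge1$ and $\|\theta\|\le m$, and let the loss be quadratic. If $0<m\le m_0$, then the Bayes estimator $\delta_\pi$ is minimax and $\pi$ is least favorable. The minimax risk is $m^2[1-E_{m^2}A^2(mr)]$.*

*Proof.* Let $v=\rho(m^2)$, the Bayes risk under $\pi$. By the two lemmas, $R(\theta,\delta_\pi)\le v$ throughout the ball. Every estimator $\delta$ satisfies

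$$\sup_{\|\theta\|\le m}R(\theta,\delta)\ge\int R(\theta,\delta)\,\pi(d\theta)\ge v,$$

so $\delta_\pi$ is minimax. Every prior $\tau$ on the ball satisfies

$$\inf_\delta\int R(\theta,\delta)\,\tau(d\theta)\le\int R(\theta,\delta_\pi)\,\tau(d\theta)\le v,$$

so $\pi$ is least favorable. The value of $v$ was found in the proof of Lemma 3.2. $\square$

*Remark.* In terms of modified Bessel functions, $A=I_{p/2}/I_{p/2-1}$, which is the form used in [2]. The values of $m_0$ reported in [1, 2] for $p=1,2,3$ are approximately $1.05674$, $1.53499$, and $1.90799$. Neither fact enters the proof.

## 4. Comments

The choice of $\|\theta\|^2$ as the variable matters. Convexity or subharmonicity of the risk in $\theta$ is a familiar way to place its maximum on the boundary of a small parameter set (see [4, 7]), but it cannot reach $m_0$. At $m=m_0$ the lemmas show that the risk is the same at the center and on the boundary, and strictly smaller in between. It is then neither convex nor subharmonic in $\theta$.

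Berry [2, Section 4] conjectured that, on some range of radii above $m_0$, a least favorable prior is obtained by adding an atom at the origin. For $p=1$ this prior is treated in [1]. Because the inequality $\rho''>0$ survives small perturbations, Lemma 3.1 gives such a range for every $p$. The argument is not needed for Theorem 3.1, and it does not determine the upper end of the range.

**Proposition 4.1.** *For each $p\ge1$ there is an $m_1>m_0$ with the following property. If $m_0<m<m_1$, then for some $\varepsilon\in(0,1)$ the prior $\pi_\varepsilon$, which mixes a point mass at $0$ and $\pi$ with weights $\varepsilon$ and $1-\varepsilon$, is least favorable, and its Bayes estimator is minimax.*

*Proof.* For $0\le\varepsilon<1$ the Bayes estimator is

$$\delta_\varepsilon=\nabla\log\{\varepsilon+(1-\varepsilon)e^{-m^2/2}F(mr)\}.$$

Its length is at most $m$. Its divergence is the trace of the posterior covariance matrix, and so lies in $[0,m^2]$. By Stein's identity its risk is

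$$\rho_\varepsilon(\lambda)=\lambda+E_\lambda\{\|\delta_\varepsilon\|^2-2X\cdot\delta_\varepsilon+2\operatorname{div}\delta_\varepsilon\}.$$

The integrand is a continuous function of $(r,\varepsilon,m)$, bounded in absolute value by $3m^2+2mr$. Dominated convergence in the Poisson series and in (2.5) shows that $\rho_\varepsilon(\lambda)$ and $\rho_\varepsilon''(\lambda)$ are jointly continuous in $(\lambda,\varepsilon,m)$. By Lemma 3.1 and compactness, there is an $\eta\in(0,1)$ such that $\rho_\varepsilon$ is convex on $[0,(m_0+1)^2]$ whenever $0\le\varepsilon\le\eta$ and $m_0\le m\le m_0+\eta$.

Put $D(\varepsilon,m)=\rho_\varepsilon(m^2)-\rho_\varepsilon(0)$. At $m=m_0$, write $v=\rho(0)=\rho(m_0^2)$. The Bayes estimator under $\pi$ is unique up to null sets, and $\delta_\eta(x)\ne\delta_\pi(x)$ for $x\ne0$, so $\rho_\eta(m_0^2)>v$. Since $\delta_\eta$ is Bayes under $\pi_\eta$,

$$\eta\rho_\eta(0)+(1-\eta)\rho_\eta(m_0^2)\le v.$$

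Hence $D(\eta,m_0)>0$. Choose $m_1\in(m_0,m_0+\eta]$ so that $D(\eta,m)>0$ for $m_0<m<m_1$. For such $m$, Lemma 3.2 gives $D(0,m)<0$, so $D(\varepsilon,m)=0$ for some $\varepsilon\in(0,\eta)$. By convexity, the risk of this $\delta_\varepsilon$ attains its maximum over the ball at every point of the support of $\pi_\varepsilon$. The two displayed inequalities in the proof of Theorem 3.1 now apply, with $\pi_\varepsilon$, $\delta_\varepsilon$, and $\rho_\varepsilon(0)$ in place of $\pi$, $\delta_\pi$, and $v$. $\square$
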